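# Approximate subdifferentials of Lipschitz marginal functions: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Allali's estimates for the approximate subdifferential of a locally Lipschitz marginal function whose infimum need not be attained. The spaces are Banach, the objective is locally Lipschitz, and the constraint mapping has closed graph. The proof starts from the definition and assumes no subdifferential calculus. When the objective has a uniform Lipschitz constant, it also gives the best constant in the estimate.

**Key words.** marginal function, approximate subdifferential, coderivative, sublinear function.

**AMS Subject Classifications.** 49J52, 49J53, 90C31.

## Introduction

Let $X,Y$ be Banach spaces, $g:Y\to\mathbb R$ a function and $G$ a multivalued mapping from $X$ into $Y$. Subgradients of
$$m(x):=\inf\{g(y):y\in G(x)\}$$
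are usually estimated through data at minimizers; see [12], [11], [2]. Allali [1, Theorems 2.1 and 2.2] gave estimates for Ioffe's approximate subdifferential that require no minimizers. We prove both theorems.

The approach of [1] is prepared by Ioffe's $\varepsilon$-subdifferential formula, a representation by bounded nets of Fréchet $\varepsilon$-subgradients on finite dimensional affine subspaces, and a localization formula for distance functions. The usual technique in this calculus (see [7], [9]) then removes the affine constraint by a penalty, applies the sum rule, and passes to the limit first for each subspace and then over all subspaces. The text of [1] available to us omits the proofs, so our comparison is with these tools and this technique.

Here the given subgradient $x^*$ is used to define one sublinear function,
$$q(h)=\inf_{l\in L}\{\gamma\|h-l\|+\varepsilon\|l\|-\langle x^*,l\rangle\},$$
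where $\gamma$ is a Lipschitz constant of $m$ and $L$ is a finite dimensional subspace. The function $m+q(\cdot-a)$ has an *unconstrained* local minimum at a suitable point $a$, and $q$ is $\gamma$-Lipschitz for every $L$ and $\varepsilon$. This makes the three preparatory results, the penalty for the affine constraint and the iterated limit unnecessary. It also gives the optimal value of the constant left unspecified in [1, Theorem 2.2]. The one calculus rule we need is proved in Section 1. Thus the only theorems assumed are those of Ekeland, Hahn–Banach and Banach–Alaoglu.

The individual devices are classical. The formula for $q$ is an infimal convolution of the type used by McShane [10] to extend Lipschitz functions. Passing from almost minimizers to perturbed minimizers is Ekeland's method [4], and penalization by the distance function is Clarke's [3, Proposition 2.4.3]. Closely related work on marginal functions and coderivatives is due to Thibault [12] and to Ioffe and Penot [8].

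The printed statements in [1] need three corrections, which we make. The graph of $G$ must be assumed closed, the points $y_i$ in Theorem 2.1 need not converge, and the argument of the coderivative must vary in the last upper limit of Theorem 2.2. Remark 2.3 shows that the statements are false without these corrections.

## 1. Preliminaries

For a Banach space $Z$ we write $\mathbb B_Z$ for its closed unit ball, $\mathcal F(Z)$ for the family of its finite dimensional subspaces, and $d_S$ for the distance function of $S\subset Z$. The product $X\times Y$ carries the norm $\|x\|+\|y\|$ (see Remark 2.4 for other norms).

Only locally Lipschitz functions will be differentiated. If $f$ is Lipschitz near $z$, put
$$d^-f(z;v):=\liminf_{u\to v,\ t\downarrow0}\frac{f(z+tu)-f(z)}t=\liminf_{t\downarrow0}\frac{f(z+tv)-f(z)}t .$$
For $L\in\mathcal F(Z)$, the lower Dini subdifferential of the restriction of $f$ to $z+L$ is
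$$\partial^-f_{z+L}(z)=\{z^*\in Z^*:\langle z^*,v\rangle\le d^-f(z;v)\ \text{ for all }v\in L\}.$$
Ioffe's approximate subdifferential [6], [7] is
$$\partial_Af(\bar z):=\bigcap_{L\in\mathcal F(Z)}\ \limsup_{z\to\bar z}\ \partial^-f_{z+L}(z).\tag{1.1}$$
Throughout, an upper limit of subsets of a dual space consists of the weak-star limits of nets selected from those sets, subject to the conditions written under the symbol.

Three facts follow at once from (1.1).

- (a) If $f$ is $\kappa$-Lipschitz near $\bar z$, then $\partial_Af(\bar z)\subset\kappa\mathbb B_{Z^*}$. (Use the lines $L=\mathbb Rv$.)
- (b) If $f(x,y)=g(y)$, then $\partial_Af(x,y)\subset\{0\}\times\partial_Ag(y)$. (Use $L=\mathbb Rh\times M$ with $h\in X$, $M\in\mathcal F(Y)$.)
- (c) $\partial_A(\mu f)=\mu\,\partial_Af$ for $\mu>0$.

We use Ekeland's principle [4] in the following form. *Let $T$ be a closed subset of a Banach space, $F:T\to[0,\infty)$ a continuous function, and $c\in T$ a point with $F(c)<\varepsilon r$, where $\varepsilon,r>0$. Then some $z_0\in T$ with $F(z_0)\le F(c)$ and $\|z_0-c\|<r$ minimizes $F+\varepsilon\|\cdot-z_0\|$ on $T$.*

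The next proposition is a special case of Ioffe's sum rule [6], [7]. To keep the paper self-contained we prove it, by the familiar quadratic decoupling argument (compare [5]).

**1.1 Proposition.** *Let $f_1,f_2$ be Lipschitz near $\bar z\in Z$ and let $p:Z\to\mathbb R$ be continuous and sublinear. If $\bar z$ is a strict local minimizer of $f_1+f_2+p(\cdot-\bar z)$, then there are $z_j^*\in\partial_Af_j(\bar z)$, $j=1,2$, such that $z_1^*+z_2^*+p\ge0$ on $Z$.*

**Proof.** We may assume $\bar z=0$ and $f_j(0)=0$. Choose $r,\kappa>0$ so that on $r\mathbb B_Z$ both $f_j$ are $\kappa$-Lipschitz and $f_1+f_2+p$ is positive except at $0$. Fix $\delta\in(0,r)$ and $E\in\mathcal F(Z)$, and give $E$ an inner product $(\cdot\mid\cdot)$ with norm $|\cdot|$. For $n\in\mathbb N$ let $(z_1,z_2,w)$ minimize
$$f_1(z_1)+f_2(z_2)+p(w)+n|z_1-w|^2+n|z_2-w|^2$$
on the compact set $(E\cap r\mathbb B_Z)^3$. The minimum is at most $0$ and the first three terms are bounded. So, as $n\to\infty$, every cluster point of these minimizers has the form $(u,u,u)$ with $(f_1+f_2+p)(u)\le0$, which forces $u=0$. Fix $n$ so large that $z_1,z_2,w\in\delta\mathbb B_Z$.

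Put $\xi_j(v):=2n(w-z_j\mid v)$ for $v\in E$. Move one of the three variables by $tv$ and let $t\downarrow0$. Since $p(w+tv)-p(w)\le tp(v)$, we get
$$\xi_j(v)\le d^-f_j(z_j;v)\le\kappa\|v\|,\qquad \xi_1(v)+\xi_2(v)+p(v)\ge0\qquad(v\in E).$$
By Hahn–Banach, extend $\xi_j$ to an element of $\kappa\mathbb B_{Z^*}$. It belongs to $\partial^-(f_j)_{z_j+L}(z_j)$ for every subspace $L\subset E$.

Direct the pairs $(E,\delta)$ by increasing $E$ and decreasing $\delta$. By Banach–Alaoglu the net $(\xi_1,\xi_2)$ has a weak-star cluster point $(z_1^*,z_2^*)$. Each $L\in\mathcal F(Z)$ is eventually contained in $E$, so this pair has the required properties. ∎

## 2. Estimates for Lipschitz marginal functions

Let $S:=\{(x,y):y\in G(x)\}$ be the graph of $G$. The approximate coderivative of $G$ at $(x,y)\in S$ is given by
$$x^*\in D_A^*G(x,y)(y^*)\iff(x^*,-y^*)\in\mathbb R_+\,\partial_Ad_S(x,y).$$
Lipschitz constants are taken to be positive.

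**2.1 Theorem.** *Assume that $S$ is closed, that $m$ is finite and $\gamma$-Lipschitz on a neighborhood $V$ of $\bar x$, and that $g$ is Lipschitz near each point of $G(V)$. For every $x^*\in\partial_Am(\bar x)$ there are nets $\varepsilon_i\downarrow0$, $(x_i,y_i)\in S$ and*
$$y_i^*\in\partial_Ag(y_i)+\varepsilon_i\mathbb B_{Y^*},\qquad x_i^*\in D_A^*G(x_i,y_i)(y_i^*)$$
*such that $x_i\to\bar x$, $g(y_i)\to m(\bar x)$ and $x_i^*\to x^*$ weak-star.*

*If $g$ has the same Lipschitz constant $\beta$ near each point of $G(V)$, the nets can be chosen so that*
$$(x_i^*,-y_i^*)\in(\max\{\beta,\gamma\}+\varepsilon_i)\,\partial_Ad_S(x_i,y_i).\tag{2.1}$$

**Proof.** We may take $V$ open. Fix $L\in\mathcal F(X)$ and $\varepsilon\in(0,1)$. We construct the terms with index $i=(L,\varepsilon)$.

*Step 1: the function $q$.* Weak-star convergence is uniform on the unit sphere of $L$. Hence (1.1) gives $a\in V$ with $\|a-\bar x\|<\varepsilon$ and
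$$d^-m(a;v)>\langle x^*,v\rangle-\varepsilon\qquad(v\in L,\ \|v\|=1).\tag{2.2}$$
For $h\in X$ define
$$q(h):=\inf_{l\in L}\{\gamma\|h-l\|+\varepsilon\|l\|-\langle x^*,l\rangle\}.$$
The expression in braces is sublinear in $(h,l)$. It is at least $\varepsilon\|l\|-\gamma\|h\|$, because $\|x^*\|\le\gamma$ by (a). So $q$ is finite and sublinear. Taking $l=0$ gives $q\le\gamma\|\cdot\|$, so $q$ is $\gamma$-Lipschitz.

We claim that there is $r\in(0,\varepsilon)$ with $a+r\mathbb B_X\subset V$ and
$$m(a+h)+q(h)\ge m(a)\qquad(\|h\|\le r).\tag{2.3}$$
Otherwise there are $h_n\to0$ and $l_n\in L$ such that
$$m(a+h_n)+\gamma\|h_n-l_n\|+\varepsilon\|l_n\|-\langle x^*,l_n\rangle<m(a).$$
The lower bound for the braces gives $\varepsilon\|l_n\|<2\gamma\|h_n\|$, so $l_n\to0$. For large $n$ the first two terms therefore add up to at least $m(a+l_n)$, and
$$m(a+l_n)-m(a)<\langle x^*,l_n\rangle-\varepsilon\|l_n\|.$$
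Thus $l_n\neq0$, and a cluster point of $l_n/\|l_n\|$ violates (2.2). This proves the claim.

*Step 2: a minimizer on the graph.* By (2.3), the continuous function
$$F(x,y):=g(y)+q(x-a)-m(a)$$
is nonnegative on the closed set $T:=\{(x,y)\in S:\|x-a\|\le r\}$. Choose $b\in G(a)$ with $F(a,b)=g(b)-m(a)<\varepsilon r$. Ekeland's principle gives a point $z_0=(x_0,y_0)\in T$ that minimizes $F+\varepsilon\|\cdot-z_0\|$ on $T$, with $\|x_0-a\|<r$ and $0\le F(z_0)<\varepsilon r$. In particular,
$$\|x_0-\bar x\|\le2\varepsilon,\qquad|g(y_0)-m(\bar x)|\le(1+2\gamma)\varepsilon.\tag{2.4}$$
The sets $T$ and $S$ coincide near $z_0$, and $q(x-a)\le q(x-x_0)+q(x_0-a)$. Hence $z_0$ is a local minimizer on $S$ of
$$\Phi(z):=g(y)+q(x-x_0)+\varepsilon\|z-z_0\|,\qquad z=(x,y).$$

Let $\beta$ be a Lipschitz constant of $g$ near $y_0$ (the common one, if it is given). Put $\mu:=\max\{\beta,\gamma\}+2\varepsilon$, so that $\Phi$ is $\mu$-Lipschitz near $z_0$. If $z$ is close enough to $z_0$, every $s\in S$ with $\|z-s\|\le\|z-z_0\|$ satisfies
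$$\Phi(z)+\mu\|z-s\|\ge\Phi(s)\ge\Phi(z_0).$$
Taking the infimum over these $s$ gives
$$\Phi(z)+\mu\,d_S(z)\ge\Phi(z_0)\qquad\text{for all }z\text{ near }z_0.\tag{2.5}$$

*Step 3: the multipliers.* Adding $\varepsilon\|z-z_0\|$ makes the minimum in (2.5) strict. Apply Proposition 1.1 with
$$f_1(x,y)=g(y),\qquad f_2=\mu\,d_S,\qquad p(h,k)=q(h)+2\varepsilon(\|h\|+\|k\|).$$
By (b) and (c) we obtain $v^*\in\partial_Ag(y_0)$ and $(x_0^*,-y_0^*)\in\mu\,\partial_Ad_S(z_0)$ such that
$$\langle x_0^*,h\rangle+\langle v^*-y_0^*,k\rangle+q(h)+2\varepsilon(\|h\|+\|k\|)\ge0\qquad(h\in X,\ k\in Y).$$
First take $h=0$. Then take $k=0$ and $h\in L$, for which $q(h)\le\varepsilon\|h\|-\langle x^*,h\rangle$. This gives
$$\|y_0^*-v^*\|\le2\varepsilon,\qquad|\langle x_0^*-x^*,h\rangle|\le3\varepsilon\|h\|\quad(h\in L).\tag{2.6}$$

Set $\varepsilon_i:=2\varepsilon$ and $(x_i,y_i,x_i^*,y_i^*):=(x_0,y_0,x_0^*,y_0^*)$. Direct the indices $i=(L,\varepsilon)$ by increasing $L$ and decreasing $\varepsilon$. All the assertions follow from (2.4), (2.6) and the choice of $\mu$. ∎

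In the second theorem, $(x,y)\rightsquigarrow\bar x$ abbreviates "$x\to\bar x$, $g(y)\to m(\bar x)$, $y\in G(x)$".

**2.2 Theorem.** *Assume that $S$ is closed, that $m$ is finite and $\gamma$-Lipschitz near $\bar x$, and that $g$ is $\beta$-Lipschitz on a neighborhood of $G(V)$, where $V$ is a neighborhood of $\bar x$. Put $\lambda:=\max\{\beta,\gamma\}$. For every $x^*\in\partial_Am(\bar x)$ there is*
$$y^*\in\limsup_{g(y)\to m(\bar x)}\partial_Ag(y)$$
*such that*
$$(x^*,-y^*)\in\lambda\limsup_{(x,y)\rightsquigarrow\bar x}\partial_Ad_S(x,y)\tag{2.7}$$
*and*
$$x^*\in\limsup_{(x,y)\rightsquigarrow\bar x,\ \ v^*\xrightarrow{w^*}y^*}D_A^*G(x,y)(v^*).\tag{2.8}$$

**Proof.** Shrink $V$ so that Theorem 2.1 applies, and take nets satisfying (2.1). Choose $v_i^*\in\partial_Ag(y_i)$ with $\|v_i^*-y_i^*\|\le\varepsilon_i$. By (a), $\|v_i^*\|\le\beta$ eventually, so along a subnet $v_i^*$ and $y_i^*$ have a common weak-star limit $y^*$. This gives the first inclusion and (2.8). The functionals $(\lambda+\varepsilon_i)^{-1}(x_i^*,-y_i^*)\in\partial_Ad_S(x_i,y_i)$ converge weak-star to $\lambda^{-1}(x^*,-y^*)$, which gives (2.7). ∎

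The two remaining remarks concern the form of the statements and are not used in the proofs.

**2.3 Remark.** One example accounts for the three corrections to [1]. Let $X=\mathbb R$, $Y=\mathbb R^2$ and
$$g(s,t)=t,\qquad G(x)=\{(s,t):t\ge x+e^s\}.$$
Then $m(x)=x$, the infimum is never attained, $\partial_Am\equiv\{1\}$ and $\partial_Ag\equiv\{(0,1)\}$.

(i) Theorem 2.1 of [1] is printed with $(x_i,y_i)\to(\bar x,\bar y)$, where $\bar y$ is not defined. Such a limit would attain $m(\bar x)$, which is impossible here.

(ii) The last formula of [1, Theorem 2.2] is printed with $D_A^*G(\bar x,\bar y)(y^*)$ under the upper limit. Replacing $(\bar x,\bar y)$ by $(x,y)$ is not enough. Here $S$ is convex, so the elements of $\partial_Ad_S(x,s,t)$ are normals in the sense of convex analysis, and hence multiples of $(1,e^s,-1)$. Therefore $D_A^*G(x,y)((0,1))$ is empty at every point of $S$. The argument of the coderivative must vary, as it does in (2.8).

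(iii) Closedness of $S$ is not mentioned in [1]. Replace $\ge$ by $>$ in the definition of $G$. Then $m$ is unchanged, but $S$ is open, so $\partial_Ad_S=\{0\}$ on $S$ and both theorems fail. Still, if $g$ is locally Lipschitz on $Y$ and $m$ is Lipschitz near $\bar x$, closing the graph changes neither $d_S$ nor the values of $m$ near $\bar x$. In that case Theorem 2.1 applies to an arbitrary $G$, with $(x_i,y_i)$ in the closure of $S$.

**2.4 Remark.** The constant $\lambda=\max\{\beta,\gamma\}$ cannot be lowered, for any $\beta,\gamma>0$. Take $X=Y=\mathbb R$, $g(y)=\beta y$ and $G(x)=\{\gamma x/\beta\}$, so that $m(x)=\gamma x$. Then necessarily $(x^*,-y^*)=(\gamma,-\beta)$, whose dual norm is $\max\{\beta,\gamma\}$. By (a), the upper limit in (2.7) lies in the dual unit ball.

The choice of product norm affects only the constants. Suppose the distance $d_S'$ is computed in an equivalent norm with $\|\cdot\|\le c\|\cdot\|'$. Then (2.5) remains true with $c\,d_S'$ in place of $d_S$. Hence both theorems hold for $d_S'$, with the constants in (2.1) and (2.7) multiplied by $c$.
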